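# A Short Proof of Almost Global Splay State Stability for Pulse Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns a network of $n\ge2$ identical pulse coupled oscillators with all-to-all coupling. Ferrante and Wang showed that its splay state is almost globally asymptotically stable if the phase update is continuous and injective, strictly delays each phase in the last $n$-th of the cycle without moving it out of that interval, and fixes all other phases. We give an elementary proof under the same hypotheses. Each oscillator is compared with a rotating, evenly spaced frame. No offset from this frame can increase, and the smallest offset never changes. Stability and convergence follow without an invariance principle. The argument also identifies the limiting firing schedule, and an example illustrates it.

## I. Introduction

A pulse coupled oscillator is a clock that announces the end of each cycle with a pulse and adjusts its phase when it hears the pulse of another clock. Depending on the adjustment rule, a network of such clocks may come to fire in unison [1] or at equal intervals. The second behavior provides a round-robin schedule without a coordinator [2], and it has two forms. In weak desynchronization, the equal intervals are maintained by corrections that never die out [3]. In the splay state, the phases themselves are evenly spaced.

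Pagliari, Hong and Scaglione [2] proposed reaching the splay state by letting each oscillator react during only part of its cycle. Building on this idea, Ferrante and Wang [4, Theorem 1] established almost global asymptotic stability for a class of nonlinear responses supported on the last $n$-th of the cycle. They first show that splay states maximize the length of the shortest arc containing all phases. They then check, in three geometric cases, that no firing shortens this arc. Finally, they argue that the length cannot stall below its maximum, and apply the invariance principle for hybrid systems.

Gao and Wang [5] treat a piecewise linear response supported on the first $n$-th of the cycle. They use the sum of the absolute deviations of the gaps from $2\pi/n$, and they too need a case analysis followed by an argument against stalling. Anglea and Wang [6] use the same index for nonlinear responses that may act at both ends of the cycle. Such responses go beyond the theorem of [4] and are not considered here.

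### Contribution

We prove Theorem 1 of [4] in full. Instead of one function of the gaps, we follow $n$ numbers: the offsets of the oscillators from a rotating, evenly spaced frame. Every correction lowers an offset by exactly its own size, and one inequality shows that the lowered offset stays above that of the firing oscillator. The offsets are therefore monotone and bounded, and a single passage to the limit shows that their limits agree. The geometric cases, the argument against stalling and the invariance principle are no longer needed. Only definitions are taken from earlier papers.

Under the same hypotheses, the proof also gives a linear stability estimate and a formula for the limiting schedule. It applies as well when entire broadcasts are lost, provided that every oscillator is heard infinitely often.

Several ingredients are known. Rotating frames are standard, and one appears in [6]. Preservation of the firing order is a familiar property [1], [5, Theorem 2], and the absence of collisions is [4, Lemma 2]. We reprove both. Measuring disagreement by a maximum minus a minimum is customary in consensus theory [7]. Our limiting step is an asymptotic form of the observation in [5] that $n$ consecutive pulses without effect force even spacing. To our knowledge, the new element is the use of monotone offsets with a conserved minimum. (Our account of [2] relies on the descriptions in [4] and [5].)

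Sections I-A and I-B collect definitions. Section II describes the model. Section III contains the proof and its consequences, and Section IV gives an example.

**Notation.** Throughout, $n\ge2$ and
$$\delta=\frac{2\pi}{n},\qquad a=(n-1)\delta=2\pi-\delta .$$
The Euclidean norm is $|\cdot|$, and $|x|_{\mathcal A}$ is the Euclidean distance from $x$ to a set $\mathcal A$. The vector of ones is $\mathbf 1_n$. The vector $\operatorname{sort}(x)$ lists the entries of $x$ in nondecreasing order.

### A. Preliminaries

Let $\operatorname d(\theta,\theta')$ be the geodesic distance between two angles on the unit circle. We call $x\in[0,2\pi]^n$ *evenly spaced* if $y=\operatorname{sort}(x)$ satisfies
$$\operatorname d(y_1,y_2)=\dots=\operatorname d(y_{n-1},y_n)=\operatorname d(y_n,y_1)=\delta .$$
This is equivalent to
$$y=(c+\delta,\ c+2\delta,\ \dots,\ c+n\delta)\quad\text{for some }c\in[-\delta,0].\tag{1}$$
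Indeed, the arc lengths $y_2-y_1,\dots,y_n-y_{n-1},\,2\pi+y_1-y_n$ add up to $n\delta$, and each is at least the corresponding geodesic distance. Even spacing thus forces all of them to equal $\delta$. The converse holds because $\delta\le\pi$.

### B. Hybrid systems

We use the terminology of [8]. A hybrid system $\mathcal H=(C,f,D,G)$ may flow according to $\dot x=f(x)$ while $x\in C$, and may jump to any point of $G(x)$ when $x\in D$. A solution $\phi(t,j)$ is indexed by the elapsed time $t$ and the number $j$ of jumps made so far. It is *maximal* if it has no proper extension, and *complete* if $t+j$ is unbounded on its domain.

## II. Problem Statement

### A. System description

Oscillator $i\in\{1,\dots,n\}$ has a phase $x_i\in[0,2\pi]$ that grows at the common rate $\omega>0$. On reaching $2\pi$, it fires and restarts from $0$. At that instant every other phase $z$ is replaced by
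$$P(z)=z+Q(z),$$
where $Q\colon[0,2\pi]\to\mathbb R$ is the phase response function.

**Assumption 1.** The map $P$ is continuous and injective, and
$$P(z)=z\ \text{ for }0\le z\le a,\qquad a<P(z)<z\ \text{ for }a<z\le2\pi .$$

This is equivalent to Assumptions 2 and 3 of [4] taken together, which are the hypotheses of Theorem 1 there. In particular, it includes $Q(2\pi)\ne0$. Being continuous, injective and equal to the identity on $[0,a]$, the map $P$ is strictly increasing.

### B. Hybrid modeling and dynamical properties

The model $\mathcal H$ of [4] has
$$C=[0,2\pi]^n,\qquad f(x)=\omega\mathbf 1_n,\qquad D=\{x\in C:\max_i x_i=2\pi\},$$
and $G(x)=g_1(x)\times\dots\times g_n(x)$, where
$$g_i(x)=\begin{cases}\{P(x_i)\}&\text{if }x_i<2\pi,\\ \{0\}&\text{if }x_i\text{ is the only entry equal to }2\pi,\\ \{0,P(2\pi)\}&\text{if }x_i\text{ is one of several entries equal to }2\pi.\end{cases}$$
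The states in which two oscillators coincide on the circle form the compact set
$$\mathcal X=\{x\in C:\ |x_i-x_k|\in\{0,2\pi\}\text{ for some }i\ne k\}.$$
Put $\mathcal U=C\setminus\mathcal X$. At a state in $\mathcal U$, an oscillator has *rank* $k$ if its phase is the $k$-th smallest.

**Proposition 1.** *Under Assumption 1:*

*(a) Every maximal solution stays in $C$ and is complete, and along it $j\to\infty$ as $t+j\to\infty$.*

*(b) A solution starting in $\mathcal U$ stays in $\mathcal U$. Ranks are constant during flows. At a jump, the firing oscillator passes from rank $n$ to rank $1$, and all other ranks increase by one.*

*Proof.* (a) For $x\in D$ we have $\emptyset\neq G(x)\subset C$, so solutions stay in the closed set $C$. A solution with bounded domain is affine on its last time interval, so it extends to the right endpoint of that interval. From there it can jump if it is in $D$, and flow otherwise. Hence it is not maximal. No flow lasts longer than $2\pi/\omega$, so $t\le2\pi(j+1)/\omega$, which gives the last claim.

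(b) Flows preserve the differences $x_i-x_k$. A state in $\mathcal U\cap D$ has sorted entries $0<y_1<\dots<y_n=2\pi$. After the jump, the sorted entries are $0<P(y_1)<\dots<P(y_{n-1})$, and the largest is below $2\pi$. ∎

### C. Splay state stabilization

Let $\mathcal A\subset C$ be the set of evenly spaced states. By (1), it is compact and disjoint from $\mathcal X$. The stability notions are those used in [4].

**Definition 1.** The set $\mathcal A$ is

- *stable* if for each $\varepsilon>0$ there is $\eta>0$ such that all solutions starting within distance $\eta$ of $\mathcal A$ remain within distance $\varepsilon$ of it;
- *locally attractive* if all maximal solutions are complete, and those starting sufficiently near $\mathcal A$ satisfy $|\phi(t,j)|_{\mathcal A}\to0$ as $t+j\to\infty$.

Its *basin of attraction* $\mathcal B_{\mathcal A}$ consists of the points of $\mathbb R^n$ from which every maximal solution is bounded, is complete and converges to $\mathcal A$. Points outside $C$ belong to the basin vacuously. The set $\mathcal A$ is *almost globally asymptotically stable* if it is stable and locally attractive and $\mathbb R^n\setminus\mathcal B_{\mathcal A}$ has Lebesgue measure zero.

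## III. Main Results

### A. Nominal behavior

We first express the distance to $\mathcal A$ in terms of sorted phases. For $x\in C$, define
$$e_k(x)=\operatorname{sort}(x)_k-k\delta,\qquad W(x)=\max_k e_k(x)-\min_k e_k(x).$$

**Lemma 1.** *For every $x\in C$, $\ \tfrac12W(x)\le|x|_{\mathcal A}\le\sqrt n\,W(x)$.*

*Proof.* Let $s\in\mathcal A$, with constant $c$ in (1). Moving each entry of a vector by at most $\varepsilon$ moves its $k$-th smallest entry by at most $\varepsilon$. Thus $|e_k(x)-c|\le|x-s|$ for all $k$, and $W(x)\le2|x-s|$. This gives the first inequality.

Since $e_1(x)\ge-\delta$ and $e_n(x)\le0$, the intervals $[\min_k e_k(x),\max_k e_k(x)]$ and $[-\delta,0]$ share a point $c$. Arrange the numbers $c+k\delta$ in the same order as the entries of $x$. The resulting point of $\mathcal A$ differs from $x$ by at most $W(x)$ in each entry. This gives the second inequality. ∎

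The first assertion below is Theorem 1 of [4]. The estimate (2) is an addition.

**Theorem 1.** *Under Assumption 1, $\mathcal A$ is almost globally asymptotically stable for $\mathcal H$, and $\mathcal U\subset\mathcal B_{\mathcal A}$. Moreover, every solution $\phi$ starting in $\mathcal U$ satisfies*
$$|\phi(t,j)|_{\mathcal A}\le2\sqrt n\,|\phi(0,0)|_{\mathcal A}\qquad\text{for all }(t,j)\in\operatorname{dom}\phi.\tag{2}$$

*Proof.* Let $\phi$ start in $\mathcal U$. We may take it to be maximal. Number the oscillators by their initial ranks. By Proposition 1(b), the rank $r_i(j)\in\{1,\dots,n\}$ of oscillator $i$ after $j$ jumps is congruent to $i+j$ modulo $n$. Define its *offset* by
$$u_i(j)=\phi_i(t,j)-\delta r_i(j)-(\omega t-\delta j).\tag{3}$$
This does not depend on $t$, because $\dot\phi_i=\omega$. The term in parentheses is common to all oscillators, so
$$W(\phi(t,j))=\max_i u_i(j)-\min_i u_i(j).\tag{4}$$

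*Step 1: no offset increases, and the smallest offset is constant.* Consider the jump from $(t,j)$ to $(t,j+1)$, and let $p$ be the oscillator that fires. Its phase and rank change from $(2\pi,n)$ to $(0,1)$, so
$$u_p(j+1)=u_p(j)=\delta j-\omega t.\tag{5}$$
For $i\ne p$, both $r_i$ and $j$ increase by one. Therefore (3) and (5) give
$$u_i(j+1)=u_i(j)+Q(z_i),\qquad\text{where}\quad z_i=\phi_i(t,j)=\delta r_i(j)+u_i(j)-u_p(j).\tag{6}$$
Since $Q\le0$, no offset increases. If $u_i$ decreases, then $z_i>a$, and hence $P(z_i)>a$. As $r_i(j)\le n-1$, it follows that
$$u_i(j+1)-u_p(j)=P(z_i)-\delta r_i(j)>a-(n-1)\delta=0.$$
An offset that decreases thus remains above $u_p(j)$. Consequently $\min_i u_i(j)$ is a constant $m$.

*Step 2: every offset tends to $m$.* Each sequence $u_i(j)$ is nonincreasing and bounded below, so it has a limit $u_i^*$. Fix $p$, and put $q=p-1$, or $q=n$ if $p=1$. Oscillator $p$ fires at every $n$-th jump, and just before it does, $q$ has rank $n-1$. At these jumps, (6) reads
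$$u_q(j+1)-u_q(j)=Q\big(a+u_q(j)-u_p(j)\big).$$
Let $j\to\infty$ along them. Continuity of $Q$ on $[0,2\pi]$ gives $Q(a+u_q^*-u_p^*)=0$. Since $Q$ has no zero in $(a,2\pi]$, we obtain $u_q^*\le u_p^*$. This holds for every $p$, so
$$u_1^*\le u_2^*\le\dots\le u_n^*\le u_1^*.$$
The limits are therefore equal, and by Step 1 their value is $m$.

*Step 3: conclusion.* By (4) and Steps 1 and 2, $W$ is nonincreasing along $\phi$ and tends to zero. Lemma 1 and Proposition 1(a) now give (2) and $\mathcal U\subset\mathcal B_{\mathcal A}$. The compact sets $\mathcal A$ and $\mathcal X$ are disjoint, so every solution starting sufficiently near $\mathcal A$ starts in $\mathcal U$. Since all maximal solutions are complete, $\mathcal A$ is stable and locally attractive. Finally, $\mathbb R^n\setminus\mathcal B_{\mathcal A}\subset\mathcal X$, and $\mathcal X$ lies in finitely many hyperplanes, so it has measure zero. ∎

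The conserved minimum also tells us which splay trajectory is approached.

**Corollary 1.** *Under Assumption 1, let $\phi$ be a maximal solution starting at $\xi\in\mathcal U$, and let $m=\min_k e_k(\xi)$.*

*(a) The corrections received by the oscillator of initial rank $k$ add up to $m-e_k(\xi)$. In particular, an oscillator attaining the minimum is never corrected.*

*(b) If $\tau_j$ is the time of the jump from $j$ to $j+1$, then $\tau_j-(j\delta-m)/\omega\to0$.*

*Proof.* We have $u_k(0)=e_k(\xi)$ and $u_k(j)\to m$. Summing (6) gives (a), and (5) gives (b). ∎

**Remark 1.** Within Assumption 1, neither the limiting schedule nor the total corrections depend on $Q$. An oscillator that is never corrected plays the role of the anchor in the scheme of [9]. There the anchor is designated in advance, whereas here the initial state selects it.

### B. Robustness analysis

This subsection is not needed for Theorem 1. Say that a pulse is *lost* if the firing oscillator restarts from $0$ while all other phases remain unchanged. Every other pulse is *delivered* to the whole network, as in $\mathcal H$.

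**Proposition 2.** *Under Assumption 1, every trajectory starting in $\mathcal U$ satisfies (2), whichever pulses are lost. If each oscillator has infinitely many of its pulses delivered, then the trajectory converges to $\mathcal A$ and the conclusions of Corollary 1 hold.*

*Proof.* A lost pulse is a jump with $P$ replaced by the identity. It changes the ranks as in Proposition 1(b) and changes no offset. Step 1, and hence (2), remain valid. In Step 2, take the limit along the delivered pulses of oscillator $p$. ∎

## IV. Numerical Example

Take $n=3$ and the response $Q(z)=-\frac7{10}\max\{z-a,0\}$ used in [4], and start from $\delta\,(1.5,\,2.5,\,3)$. The table lists the state just before the jump from $j$ to $j+1$, together with the offsets. It also lists the Lyapunov function $V$ of [4], which equals the longest gap minus $\delta$. All values are exact and in units of $\delta$.

| $j$ | phases | offsets $u(j)$ | $V$ |
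|---|---|---|---|
| 0 | (1.5, 2.5, 3) | (0.5, 0.5, 0) | 0.5 |
| 1 | (2.35, 3, 0.85) | (0.5, 0.15, 0) | 0.5 |
| 2 | (3, 0.895, 1.745) | (0.255, 0.15, 0) | 0.255 |
| 3 | (1.255, 2.15, 3) | (0.255, 0.15, 0) | 0.255 |
| 4 | (2.21, 3, 0.955) | (0.255, 0.045, 0) | 0.255 |
| 5 | (3, 0.937, 1.892) | (0.108, 0.045, 0) | 0.108 |

Oscillator 3 has the smallest offset and is never corrected. The jumps $0\to1$ and $3\to4$ correct oscillator 2 without changing $V$. Because $V$ can miss corrections in this way, a proof based on it needs a separate argument against stalling. The offsets record every correction.

## V. Conclusion

For identical all-to-all oscillators satisfying Assumption 1, almost global asymptotic stability of the splay state follows from one observation: a pulse can lower an offset, but not past the offset of the sender. This yields the theorem of Ferrante and Wang by monotone convergence, along with a linear stability estimate and the limiting schedule. The proof uses the fact that all corrections have the same sign, so responses that both advance and delay phases would require a further idea.
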